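# Learning Continuous Concepts from Logical Supervision with a Constant Number of Annotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural probabilistic logic programs learn real-valued concepts, such as positions or temperatures, from the truth values of queries. A network can, however, answer every query correctly while predicting the wrong concepts, and existing neural-symbolic guarantees against such reasoning shortcuts assume finitely many concept values. We prove a guarantee for continuous concepts and programs with polynomial comparisons. Our contributions are 1) a rank for comparisons, where rank two describes an order between two scalars, 2) a proof that comparisons of rank at least three are rigid, and 3) a procedure that turns any predictor with label error $\varepsilon$ into concept estimates with mean error $O(\varepsilon)$, using a number of annotations that does not depend on $\varepsilon$, the predictor or the input space. The procedure works, outside an arbitrarily small fixed part of the concept space, for every query that separates concept values and has no comparison of rank two. The linear rate is optimal, and an order comparison on its own needs $\Omega(1/\varepsilon)$ annotations.

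## 1 Introduction

Neural-symbolic AI (NeSy) promises that background knowledge can replace expensive annotation. A network maps raw inputs to concepts, a logic program maps concepts to a label, and only the label is supervised (Manhaeve et al., 2018). DeepSeaProbLog (De Smet et al., 2023) extended this scheme to continuous concepts, which enter the logic through comparisons.

The evidence for this promise is mixed. De Smet et al. recover temperatures from distant supervision, but their burglary alarm model does not recover the location of the neighbour. Models that fit the labels with unintended concepts are said to take *reasoning shortcuts* (Marconato et al., 2023). For discrete concepts, there are conditions under which a small label error forces a small concept error (Wang et al., 2023).

These conditions cannot hold for a continuum of concept values and finitely many labels. Moreover, a predictor may now distort the concept space by an arbitrary map. One would expect that correcting this distortion takes ever more annotations as the required precision grows. We show that this expectation is right for order comparisons, and that a constant number of annotations suffices as soon as the comparisons relate three or more real quantities.

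Concretely, we give (1) a local normal form and a rank for general comparisons (Section 3), (2) a rigidity theorem that places every small approximate shortcut near a finite-dimensional family of exact ones (Section 4.1), and (3) a reduction from concept estimation to label prediction with a constant number of annotations (Section 4.2), together with lower bounds (Section 4.3).

## 2 Logic programming concepts

A DeepSeaProbLog program declares random variables through neural distributional facts. Its rules use these variables in probabilistic comparison formulae (PCFs) of the form $g\bowtie 0$. Once the continuous variables are fixed, the probability of a query depends only on which PCFs hold. For finitely many polynomial PCFs, this gives the following object.

**Definition 2.1 (Label map).** A *concept space* is a bounded open semialgebraic set $Z\subset\mathbb R^d$. A query on $k$ objects has a *label map* $h$ on $Z^k$ that takes finitely many values, each on a semialgebraic set. We write $h_i(z,w)$ for its value with $z$ in argument $i$ and $w\in Z^{k-1}$ in the other arguments.

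Discrete attributes can be encoded as connected components of $Z$. Several queries can be merged into one tuple-valued label map.

**Example 2.1 (Label map).** In the program below, a network locates objects in the unit square.

```prolog
pos(Im) ~ normal(locator(Im)).
hears(A, B) :- distance(pos(A), pos(B)) < 0.1.
```

The label map of `hears` is $h(z_1,z_2)=\mathbb 1(|z_1-z_2|<0.1)$.

**Definition 2.2 (Data and label error).** Objects $x$ are drawn independently from a distribution on an arbitrary input space. Each has a true concept $z(x)\in Z$. The law $\mu$ of $z(x)$ is unknown and has a density between $1/\Lambda$ and $\Lambda$. The *label error* of a predictor $\hat h$ is

$$\mathbb P\big(\hat h(x_1,\dots,x_k)\ne h(z(x_1),\dots,z(x_k))\big).$$

An *annotation* of $x$ reveals $z(x)$.

No smoothness is assumed of $z(\cdot)$, of the density or of $\hat h$.

## 3 The rank of a comparison

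### 3.1 Walls

A comparison matters only where it changes the label. We therefore work with the label map instead of the program text.

**Definition 3.1 (Wall point).** A point $p\in Z^k$ is a *wall point* if there is an analytic $g$ with $g(p)=0$ and $\nabla g(p)\neq0$ such that, near $p$, the map $h$ takes one value on $\{g>0\}$ and another on $\{g<0\}$.

A comparison may ignore some objects and read only some features of the others. The next definition removes this redundancy.

**Definition 3.2 (Reduced form and rank).** A wall point $p$ is *regular* if $g$ can be chosen of the form $G(\varphi_1(z_1),\dots,\varphi_k(z_k))$ with the following properties. The *features* $\varphi_i$ are analytic submersions into $\mathbb R^{d_i}$ with $\varphi_i(p_i)=0$, and $G$ is analytic. After discarding the arguments with $d_i=0$, the *normals* $\ell_i=\nabla_{s_i}G(s_1,\dots,s_k)$ satisfy:

- **(R1)** Every $\ell_i(0)$ is non-zero.
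- **(R2)** On every non-empty relatively open subset of a fibre $\{s: G(s)=0,\ s_i=a\}$, the vectors $\ell_i(s)$ span $\mathbb R^{d_i}$.
- **(R3)** If exactly two arguments remain and $d_1+d_2\ge3$, then the mixed Hessian $\partial_{s_1}\partial_{s_2}G(0)$ is not zero on $\ell_1(0)^\perp\times\ell_2(0)^\perp$.

The *rank* of $p$ is $\sum_i d_i$.

**Proposition 3.1 (Normal form).** *Almost every wall point, with respect to surface measure, is regular. For suitable features, a comparison of rank one is $s_1>0$ and a comparison of rank two is $s_1<s_2$.*

*Proof.* See Appendix A. ∎

**Example 3.1 (Rank).** The PCF `temp(A) > 15` has rank one, `x(A) < x(B)` has rank two, and `x(A) - x(B) > x(C)` has rank three. The PCF of Example 2.1 has rank four.

### 3.2 Separated and exposed values

Two concept values that give the same labels in every context cannot be told apart. The following condition excludes this, also in the limit.

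**Definition 3.3 (Separating query).** Let

$$\rho(z,y)=\sum_i\operatorname{vol}\{w\in Z^{k-1}:h_i(z,w)\ne h_i(y,w)\}.$$

A query is *separating* if, for every compact $K\subset Z$ and $r>0$, the function $\rho$ is bounded away from zero on $\{(z,y)\in K\times Z:|z-y|\ge r\}$.

**Definition 3.4 (Exposed value).** A value $z\in Z$ is *exposed* if the rows of the Jacobians $D\varphi_i(z)$ span $\mathbb R^d$. Here $\varphi_i$ ranges over the features of all regular wall points $p$ of rank at least three and all arguments $i$ with $p_i=z$.

For separating queries, rank two is the only obstruction to exposure.

**Proposition 3.2 (Exposure).** *If a separating query has no regular wall point of rank two, then almost every value in $Z$ is exposed.*

*Proof.* See Appendix B. ∎

## 4 Rigidity and learning

### 4.1 Rigidity via rescaling

The comparison $s_1<s_2$ survives any increasing change of scale, so its shortcuts form an infinite-dimensional family. From rank three onwards, this never happens. We write $e^{v}$ for the time-one flow of a vector field $v$.

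**Theorem 4.1 (Rigidity).** *Let $G$ be a reduced form of rank at least three. There are arbitrarily small neighbourhoods $U_i$ of $0\in\mathbb R^{d_i}$, constants $r_0,C>0$, and a finite-dimensional normed space $V$ of tuples $v=(v_i)$ of smooth compactly supported vector fields, with the following properties.*

1. *Each $v\in V$ is determined by its restriction to the $U_i$. If $\|v\|\le Cr_0$, then $(e^{v_i})_i$ preserves the sign of $G$ near the closure of $\prod_iU_i$.*
2. *Let $(s_i,\hat s_i)$ be independent random pairs, with $s_i$ uniform on $U_i$ and $|\hat s_i-s_i|\le r\le r_0$. Then some $v\in V$ with $\|v\|\le Cr$ satisfies*

$$\sum_i\mathbb E\,|\hat s_i-e^{v_i}(s_i)|\le C\;\mathbb P\big(G(s)G(\hat s)<0\big).$$

*Proof.* See Appendix C. ∎

The prediction $\hat s_i$ may be random, like a sample from a neural distributional fact. It may also oscillate on the scale of its own error, so the probability on the right cannot simply be linearised. The proof magnifies the wall to this scale and shows that the predictions become affine there.

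### 4.2 Learning via calibration

Theorem 4.1 is local and assumes that the predictions are already roughly right. Our main result needs no such starting point.

**Theorem 4.2 (Concepts from labels).** *Fix a separating query, a compact set $K$ of exposed values, a density bound $\Lambda$ and $\gamma\in(0,1)$. There are constants $m$ and $C$, depending on nothing else, and a procedure with the following guarantee.*

*The procedure receives $\varepsilon\in(0,1)$, any predictor $\hat h$ with label error at most $\varepsilon$, and $N\ge C\varepsilon^{-2d-4}$ fresh unlabelled objects. It requests annotations for $m$ of them, chosen uniformly at random. With probability at least $1-\gamma$, its estimates $\hat z_1,\dots,\hat z_N$ satisfy*

$$\frac1N\sum_{j:\,z(x_j)\in K}|\hat z_j-z(x_j)|\le C\varepsilon. \tag{1}$$

*Proof.* See Appendix D. ∎

If the query has no wall of rank two, Proposition 3.2 lets $K$ carry all but an arbitrarily small part of the probability mass. Walls of rank two are harmless when other comparisons expose $K$.

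The procedure has three steps. It first locates every object coarsely by querying $\hat h$ against a few annotated objects. It then finds concept values that are close to these coarse positions and reproduce the answers of $\hat h$. By rigidity, the remaining error is described by finitely many parameters, up to $O(\varepsilon)$. A second batch of annotations determines these parameters.

**The training loss controls the recoverable concept error.** The predictor may take any shortcut, or have no concept layer at all.

**Corollary 4.3 (Loss and sample complexity).** *In the setting of Theorem 4.2, let $h$ be the probability of a query and let the training labels be drawn with that probability.*

1. *Any model whose expected cross-entropy is within $\eta$ of the optimum yields concept error $O(\eta)$ in (1).*
2. *If the query is deterministic and the true labelling of input tuples lies in a known class of VC dimension $D\ge1$, then $O(D/\varepsilon)$ query labels and $O(1)$ annotations yield concept error $\varepsilon$.*

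*Proof.* By Pinsker's inequality, the model predicts $h$ with mean squared error at most $\eta/2$. Let $\Delta$ be the smallest gap between values of $h$. Rounding to the nearest value gives label error at most $2\eta/\Delta^2$. For the second part, $O((D+\log(1/\gamma))/\varepsilon)$ examples give label error $\varepsilon$ with probability $1-\gamma$ (Hanneke, 2016). ∎

### 4.3 Lower bounds

Neither the rank threshold nor the rate can be improved.

**Proposition 4.4 (Sharpness).** *Consider any procedure that requests $m$ annotations, possibly adaptively, and let $N$ be sufficiently large.*

1. *For the separating query $z_1<z_2$ on $(0,1)$, with $K=[1/4,3/4]$ and $\Lambda=2$, there is an instance with label error zero on which the left side of (1) is at least $1/(256m)$ with probability at least $1/3$.*
2. *For any query and any compact $K\subset Z$ with non-empty interior, there is an instance with uniform $\mu$ and label error at most $\varepsilon$ on which the left side of (1) is at least $c\varepsilon$ with probability at least $1/3$. The constant $c>0$ does not depend on $m$ or $\varepsilon$.*

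*Proof.* See Appendix E. ∎

By Proposition 3.1, the query in the first part is the local model of every comparison of rank two.

### 4.4 Limitations

Our guarantee is statistical. The constants come from a compactness argument, and the second step of the procedure solves a semialgebraic feasibility problem that we do not claim is tractable. The constants may grow as $K$ approaches the boundary of the exposed set. We also assume that the input determines the concept. Finally, several comparisons of rank two can be rigid in combination, and we do not classify such programs.

## 5 Related work

Within NeSy, the closest result is that of Wang et al. (2023), who bound concept error linearly by label error for finite concept spaces. Their unambiguity conditions ask the label to distinguish all concept values along certain lines, which is impossible here. Marconato et al. (2023) count discrete shortcuts, Takemura et al. (2026) study their detection and removal, and X. Xu (2026) relates them to automorphisms. Theorem 4.1 gives a quantitative link between shortcuts and symmetries for continuous concepts.

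In statistics and geometry, recovery has been studied one comparison at a time. For comparisons between distances, Kleindessner and von Luxburg (2014) prove uniqueness, while Arias-Castro (2017) and Ellenberg and Jain (2019) give rates when every comparison is correct. Arias-Castro et al. (2021) treat distance thresholds, and Goaoc et al. (2018) prove exact rigidity for orientations of planar triples. Y. Xu et al. (2018) study regression from orderings and annotations, and the first part of Proposition 4.4 is an elementary bound in that spirit. To our knowledge, no earlier result covers general comparisons with arbitrarily placed label errors at the linear rate.

Finally, our proof borrows ideas from analysis. Exact rigidity of families of hypersurfaces is classical in web geometry (Dufour and Jean, 1985). Averaging a functional equation to gain smoothness is a standard device (Járai, 2005). Condition (R3) is a weak form of the rotational curvature of Phong and Stein (1986). The form of Theorem 4.1 follows the geometric rigidity estimate of Friesecke et al. (2002), and our treatment of large errors resembles self-correction (Blum et al., 1993).

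## 6 Three programs

We apply the theory to the kinds of comparison used by De Smet et al. (2023).

**Orderings and thresholds.** Their year detector orders the positions of digits, and their weather model compares a temperature with constants. These comparisons have rank two and one. Theorem 4.2 does not apply, and Proposition 4.4 shows that ordering alone cannot fix positions. Precise recovery must then draw on further structure, such as the architecture or a noise model.

**Distances.** Their burglary alarm thresholds the distance to a fixed house, which has rank one. Thresholding the distance between two *perceived* objects behaves very differently. Let $Z=(0,1)^d$ with $d\geq2$ and $G=|z_1-z_2|^2-R^2$ with $0<R<1/2$. The fibres are pieces of spheres, which gives (R2), and the mixed Hessian is $-2I$, which gives (R3). The sphere of radius $R$ around any point of $\bar Z$ meets $Z$, so every value is exposed. Distinct spheres share no open piece, so the continuous extension of $\rho$ to $\bar Z^2$ is positive off the diagonal. Hence Theorem 4.2 applies to every compact $K\subset Z$.

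**Subtraction.** A continuous analogue of their digit subtraction task is $z_1-z_2>z_3$ on $Z=(0,1)$. It has rank three. The third argument both exposes and separates all values, so Theorem 4.2 again applies to every compact $K\subset Z$.

## 7 Conclusion

Logical supervision can replace all but a constant number of annotations of continuous concepts, at no loss in the rate of accuracy. The deciding local property is the number of real quantities that a comparison relates. This suggests a design rule for discrete-continuous programs: every feature to be recovered should take part in a comparison of rank at least three.

## A Proof of Proposition 3.1

Work on a small connected piece $H$ of $\{g=0\}$. By analyticity, each $\nabla_{z_i}g$ either vanishes on all of $H$ or is non-zero almost everywhere on it. In the first case $H$ does not depend on $z_i$, and we set $d_i=0$. Call the other arguments active, and restrict to points where all active gradients are non-zero. If only one argument is active, then $g$ with the other arguments frozen serves as its feature.

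Otherwise, fix an active $i$ and solve for a coordinate $y$ of another active argument. In a box, $H=\{y=\Psi(z_i,w')\}$, where $w'$ collects the remaining coordinates. Let $d_i$ be the maximum over $z_i$ of

$$\dim\operatorname{span}\{\nabla_{z_i}\Psi(z_i,w'):w'\}.$$

By analyticity, almost every $z_i$ attains this maximum. Near such a point, choose $w'_1,\dots,w'_{d_i}$ with independent gradients and let $\varphi_i=(\Psi(\cdot,w'_l))_l$, up to translation. By maximality, every $\Psi(\cdot,w')$ is constant along the local fibres of $\varphi_i$. Membership of $H$ therefore depends on $z_i$ only through $\varphi_i(z_i)$.

The projection of $H$ to each $z_i$ is a submersion, so this construction succeeds for all $i$ at almost every point of $H$. Complete the features to coordinate systems and obtain $G$ from $g$ by freezing the extra coordinates. Then (R1) holds. A vector orthogonal to $\nabla_{z_i}\Psi(z_i,w')$ for an open set of $w'$ is orthogonal to it for all $w'$, which gives (R2).

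Suppose that two arguments are active and that the form in (R3) vanishes on an open part of $\{G=0\}$. Then the direction of $\ell_i$ is locally constant along each fibre $\{G=0,\ s_i=a\}$, and (R2) forces $d_1=d_2=1$. In every other case, analyticity gives (R3) almost everywhere.

If one argument is active, (R2) forces rank one, and we can take $G$ itself as the feature. In rank two, there are thus two scalar arguments, and the wall is the graph of a local diffeomorphism. Absorbing this diffeomorphism and a sign into the features gives $s_1<s_2$. ∎

## B Proof of Proposition 3.2

We use standard properties of semialgebraic sets (Bochnak et al., 1998). Let $F$ be the square-free part of the product of the non-zero polynomials defining $h$. Let $H$ be the set of points in $Z^k$ with $F=0$ and $\nabla F\ne0$ at which $h$ differs on the two sides. This is a semialgebraic set of wall points. The set $\{F=\nabla F=0\}$ has codimension at least two. By the Gauss–Green formula, the distributional gradient of each indicator $\mathbb 1(h=y)$ is therefore carried by $H$ and normal to it.

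Let $H_i\subset H$ consist of the points where $\nabla_{z_j}F\neq0$ for some $j\ne i$. These are the points where the projection to $z_i$ is a submersion. Define

$$W(z)=\operatorname{span}\{\nabla_{z_i}F(p):1\le i\le k,\ p\in H_i,\ p_i=z\}.$$

By Proposition 3.1 and Fubini's theorem, for almost every $z$ the regular points are dense in each fibre $\{p\in H_i:p_i=z\}$. A regular point of $H_i$ with $\nabla_{z_i}F\neq0$ has at least two active arguments, so by hypothesis its rank is at least three. Its gradient $\nabla_{z_i}F$ lies in the row span of $D\varphi_i$. Hence almost every $z$ with $W(z)=\mathbb R^d$ is exposed.

Suppose that the semialgebraic set $\{z:W(z)\neq\mathbb R^d\}$ has positive measure. By semialgebraic choice, some ball in it carries a smooth unit vector field $e(z)\perp W(z)$. By Sard's theorem, a smaller ball avoids the projection of $H\setminus H_i$ to $z_i$ for every $i$. Over this ball, moving any one argument along $e$ is tangent to $H$. Each indicator $\mathbb 1(h=y)$ is therefore invariant almost everywhere under that flow. So $\rho$ vanishes between some $z$ and its image under a short flow, contradicting separation. ∎

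## C Proof of Theorem 4.1

In this appendix, $k\ge2$ counts only the arguments with $d_i\ge1$. If $k=2$, then (R3) implies $d_1,d_2\ge2$. We work in a compact neighbourhood of the origin on which (R1) and (R3) hold at every point. Constants $c,C>0$ may change from line to line.

We write a point as $(a,w)$, where $a$ is one chosen argument and $w$ collects the others. Let $H=\{G=0\}$. Define measures $\sigma_t$ on $\{G=t\}$ and $\sigma_t^a$ on $\{w:G(a,w)=t\}$ by

$$ds=d\sigma_t\,dt,\qquad dw=d\sigma^a_t\,dt,\qquad\text{so that}\qquad d\sigma_t=d\sigma^a_t\,da.$$

By (R1), they have smooth positive densities with respect to surface measure, and each single-argument marginal of $\sigma_t$ has bounded density. We omit $t$ when it is zero.

### C.1 Partners

**Lemma C.1.** *There are arbitrarily small open sets $U_i^0\ni0$ and a number $\lambda_0>0$ with the following property. Write $U_i^\lambda$ for the $\lambda$-neighbourhood of $U_i^0$. Then every $a$ in the closure of $U_i^{\lambda_0}$ has a* partner, *meaning a point $w\in\prod_{j\ne i}U_j^0$ with $G(a,w)=0$.*

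*Proof.* It suffices to find connected $U_i^0$ such that $G(a,\cdot)$ takes both signs on $\prod_{j\neq i}U_j^0$ for every $a\in\overline{U_i^0}$, since this condition is open in $a$.

For $k\ge3$, take the ball of radius $r/|\ell_i(0)|$. Argument $i$ contributes at most $r$ in absolute value to the linear part of $G$. The others can contribute $\pm3r/2$, and the remainder is $O(r^2)$.

For $k=2$, choose linear coordinates $(x,t)$ and $(y,t')$ for the two arguments in which the linear part of $G$ is $t+t'$. Absorb the terms quadratic in $x$ into $t$, and those quadratic in $y$ into $t'$. By (R3), after linear changes of $x$ and $y$,

$$r^{-2}G(rx,r^2t,ry,r^2t')\longrightarrow t+t'+x_1y_1+\dots+x_by_b\qquad(r\to0)$$

locally uniformly, with $b\geq1$. In the rescaled coordinates, use the set $\{|x|<1,\ |t|<1+x_1^2\}$ for both arguments. Given $(x,t)$ in its closure, take $y=(\pm0.9,0,\dots,0)$ with $t\,x_1y_1\le0$. Then

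$$|t+x_1y_1|\le\max(0.9,\ 1+x_1^2-0.9|x_1|)\le1.1.$$

The values $t'=\pm1.5$ are admissible and give both signs, with a margin that survives for small $r$. The other argument is symmetric. ∎

By (R2), the partners of $a$ whose normal $\ell_i$ lies in a given proper subspace form a relatively closed, nowhere dense set. We can thus choose partners whose normals avoid any finite list of proper subspaces. In particular, $a$ has $d_i+1$ partners whose normals are in *general position*, meaning that any $d_i$ of them are independent.

For $k=2$, we also consider two-step paths $(a,w,a')$ with $G(a,w)=G(a',w)=t$, under the measure $d\sigma_t^w(a)\,d\sigma_t^w(a')\,dw$. Call a path *transversal* if $\ell_2(a,w)$ and $\ell_2(a',w)$ are independent. At such a path, $w\mapsto(G(a,w),G(a',w))$ is a submersion. Consequently:

**(T)** Integrating out $w$ against a smooth weight that is compactly supported on transversal paths gives a smooth density in $(a,a')$, which depends smoothly on $t$.

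**Lemma C.2 (Small sets rarely meet).** *For every $\eta>0$ there is $C_\eta$ such that the following holds for all $i\ne j$ and all small $|t|$. If $\phi,\psi$ take values in $[0,1]$ and have integrals at most $b$, then*

$$\int\phi(s_i)\psi(s_j)\,d\sigma_t\le\eta b+C_\eta b^{3/2}.$$

*Proof.* We may assume that $b$ is bounded. For $k\geq3$, solving for a coordinate of a third argument shows that $(s_i,s_j)$ has bounded density under $\sigma_t$. The integral is then at most $Cb^2$.

Let $k=2$, $i=1$ and $j=2$. By (R3), the unit vector $\ell_2(a',w)/|\ell_2(a',w)|$ has non-zero derivative as $a'$ moves along the fibre of $w$. By compactness, each fibre is covered by a bounded number of coordinate boxes. In each box, one component of this vector has derivative bounded away from zero along one coordinate. So for fixed $(a,w)$, the points $a'$ for which the lines through $\ell_2(a,w)$ and $\ell_2(a',w)$ make an angle below $\kappa$ have $\sigma_t^w$-measure at most $C\kappa$. Applying (T) to the remaining paths gives

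$$\int\Big(\int\phi\,d\sigma_t^w\Big)^2dw\le C\kappa b+C_\kappa b^2.$$

Now apply the Cauchy–Schwarz inequality and choose $\kappa$ small. ∎

### C.2 The linearised problem

Let $L^1(U^\lambda)$ denote the tuples $v=(v_i)$ of integrable vector fields on the $U_i^\lambda$. For $p\in H\cap\prod_iU_i^\lambda$, put

$$Lv(p)=\sum_i\ell_i(p)\cdot v_i(p_i).$$

This operator is bounded from $L^1(U^\lambda)$ to $L^1(\sigma)$.

**Lemma C.3.** *For $0<\lambda\le\lambda_0$, every $v\in L^1(U^\lambda)$ satisfies $v=SLv+Tv$. Here $S:L^1(\sigma)\to L^1(U^\lambda)$ is bounded, and $T$ is an integral operator that reads $v$ only on the $U_j^0$ and whose kernel is smooth up to the boundary. In particular, $T$ is compact.*

*Proof.* Fix $a_0\in\overline{U_i^\lambda}$ and $d_i$ partners with independent normals. Let $\chi_l\geq0$ be a smooth bump function at the $l$-th partner. For almost every $a$,

$$\Big(\int\chi_l\,\ell_i\,d\sigma^a\Big)\cdot v_i(a)=\int\chi_l\,Lv\,d\sigma^a-\sum_{j\ne i}\int\chi_l\,\ell_j\cdot v_j(w_j)\,d\sigma^a. \tag{2}$$

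If the bumps are narrow and $a$ is near $a_0$, the vectors on the left form a basis that depends smoothly on $a$. We can thus solve for $v_i(a)$. All the operators involved are bounded on $L^1$.

For $k\ge3$, the last terms of (2) have smooth kernels, obtained by integrating out the arguments other than $i$ and $j$.

For $k=2$, substitute the analogous formula for $v_2$ near each partner $w$ of $a_0$. Build that formula from partners $a'$ of $w$ for which $\ell_2(a',w)$ is not parallel to $\ell_2(a_0,w)$. This is possible because $d_2\geq2$. Make the bumps at the points $a'$ narrow, then the $\chi_l$, and then the neighbourhood of $a_0$. All paths that occur are now transversal, so (T) gives a smooth kernel.

A partition of unity in $a_0$ finishes the proof. ∎

Let $V^\lambda$ be the kernel of $L$ in $L^1(U^\lambda)$. Its elements satisfy $v=Tv$. So $V^\lambda$ is finite-dimensional, and its elements are smooth and determined by their values on the $U_i^0$. Restriction $V^{\lambda'}\to V^\lambda$ is therefore injective for $\lambda<\lambda'$. The dimension is a monotone integer-valued function of $\lambda$, so restriction is bijective for some pair $\lambda<\lambda'$.

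Fix such a pair and set $U_i=U_i^\lambda$ and $V=V^\lambda$. Extend each $v\in V$ to $V^{\lambda'}$ and multiply by fixed cut-offs that equal one near $\overline{U_i}$. The equation $Lv=0$ says that the product field is tangent to $H$. Hence the flows of small elements of $V$ preserve the sign of $G$ on a fixed neighbourhood of $\prod_i\overline{U_i}$. This proves part 1 for small $r_0$.

### C.3 The main inequality

Let $\pi_i$ be the law of $(s_i,\hat s_i)$, scaled so that its first marginal is Lebesgue measure on $U_i$, and let $\pi=\bigotimes_i\pi_i$. Call $G(s)G(\hat s)<0$ a *mismatch*. Put

$$u_i=\hat s_i-s_i,\qquad\delta=\sum_i\int|u_i|\,d\pi_i,\qquad\varepsilon=\pi(\text{mismatch}).$$

Define $\Pi u\in V$ by requiring $\langle\Pi u,v\rangle_{L^2(U)}=\sum_i\int u_i\cdot v_i(s_i)\,d\pi_i$ for all $v\in V$.

**Lemma C.4.** *There are $r_1,C>0$ such that $\delta\le C(\varepsilon+\|\Pi u\|)$ whenever all $|u_i|\le r_1$.*

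*Proof.* Otherwise there is a sequence of such measures with $\delta>0$ and

$$\max_i\operatorname{ess\,sup}|u_i|\to0,\qquad\varepsilon/\delta\to0,\qquad\Pi u/\delta\to0.$$

We suppress the index and pass to subsequences freely.

**Step 1: the functions $u_i/\delta$ are uniformly integrable.** By Lemma C.1, (R2) and compactness, there is $c>0$ with the following property. For each $i$, each $a\in\overline{U_i}$ and each unit vector $e$, some sign $\varsigma$ satisfies

$$\sigma_t^a\Big\{w\in\prod_{j\ne i}U_j:\ \varsigma\,\ell_i(a,w)\cdot e\ge c\Big\}\ge c\qquad\text{for all }|t|\le c.$$

Suppose that $|u_i|\ge r>0$, and take $a=s_i$ and $e=u_i/|u_i|$. The points $w$ in these sets with $-\varsigma t\in[cr/4,cr/2]$ have volume at least $c^2r/4$. If also $|u_j|<\theta r$ for all $j\neq i$, Taylor's theorem gives

$$\varsigma G(\hat s)\ge-cr/2+c|u_i|-C\theta r-C|u_i|^2>0$$

for a small fixed $\theta\le1$, far enough along the sequence. Since $\varsigma G(s)<0$, this is a mismatch.

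Let $b(r)=\sum_i\pi_i(|u_i|\ge r)$, and let $\varepsilon(r)$ be the mass of mismatches with $|G(s)|\in[cr/4,cr/2]$. The tuples above that have some $|u_j|\geq\theta r$ are bounded by applying Lemma C.2 to conditional probabilities given $s_i$ and $s_j$, and integrating over $t$. We obtain

$$b(r)\le C\,\frac{\varepsilon(r)}r+C\big(\eta+C_\eta b(\theta r)^{1/2}\big)\,b(\theta r).$$

Now $\int_0^\infty\varepsilon(r)\,dr/r=\varepsilon\log2$ and $\int_0^\infty b=\delta$. For $r\ge R\delta$, Markov's inequality gives $b(\theta r)\le1/(\theta R)$. Integrating over $r\geq R\delta$ yields

$$\sum_i\int\big(|u_i|/\delta-R\big)_+\,d\pi_i\le C\varepsilon/\delta+C\big(\eta+C_\eta R^{-1/2}\big).$$

This proves uniform integrability. By the de la Vallée Poussin criterion, there is an increasing $\Psi\geq0$ with $\Psi(t)/t\to\infty$ such that $\sum_i\int\Psi(|u_i|/\delta)\,d\pi_i$ stays bounded.

**Step 2: rescaling.** Fix $M$ with $M\min_j|\ell_j|>2\max_j|\ell_j|$ throughout the neighbourhood. Call $a\in U_i$ *interior* if its distance to the boundary exceeds $M\delta$. The other points of $U_i$ have measure tending to zero. For interior $a$, let $\nu_{i,a}$ be the image of $\delta^{-d_i}\pi_i$ under

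$$\xi=(s_i-a)/\delta,\qquad\omega=u_i/\delta,$$

restricted to $|\xi|<M$. Its $\xi$-marginal is Lebesgue measure. Let $\bar u_i(a)+A_i(a)\xi$ be the least-squares affine fit to $\omega$ on $|\xi|<1$, so that $\bar u_i(a)$ is the mean of $\omega$ there. Put

$$\Delta_i(a)=\int_{|\xi|<1}|\omega-\bar u_i(a)-A_i(a)\xi|\,d\nu_{i,a},\qquad J_i(a)=\int\Psi(|\omega|)\,d\nu_{i,a}.$$

Set these quantities to zero at non-interior points. By Fubini's theorem, $\int J_i\le C$. For every $R$, each of $|\bar u_i|$, $|A_i|$ and $\Delta_i$ is at most

$$C\int|\omega|\,d\nu_{i,a}\le CR+CJ_i(a)\sup_{t>R}\frac t{\Psi(t)}.$$

These three functions are therefore uniformly integrable.

For $p\in H$ with interior coordinates, let $\mathrm{mis}(p)$ be the mass of mismatches under $\bigotimes_j\nu_{j,p_j}$, and set it to zero elsewhere. Any ball of radius $kM\delta$ has $\sigma$-measure at most $C\delta^{\sum_j d_j-1}$. Fubini's theorem gives

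$$\int\mathrm{mis}\,d\sigma\le C\varepsilon/\delta\to0.$$

Call a sequence of points $p\in H$ with interior coordinates *good* if the $J_j(p_j)$ stay bounded and $\mathrm{mis}(p)\to0$. Along a subsequence of a good sequence, $p$ converges and the $\nu_{j,p_j}$ converge weakly, with their first moments, to measures $\nu_j$. Moreover, $G(p+\delta\xi)/\delta\to\sum_j\ell_j\cdot\xi_j$ locally uniformly, with the normals taken at the limit point. Write $\zeta_j=\xi_j+\omega_j$. Since strict inequality is an open condition,

$$\Big(\sum_j\ell_j\cdot\xi_j\Big)\Big(\sum_j\ell_j\cdot\zeta_j\Big)\ge0\qquad\text{on }\prod_j\operatorname{supp}\nu_j. \tag{3}$$

**Step 3: $\Delta_i\to0$ in $L^1$.** By uniform integrability, convergence in measure suffices. Suppose instead that, along a subsequence, $\Delta_i\geq\beta$ on a set of measure at least $\beta>0$.

Cover $\overline{U_i}$ by finitely many small open sets. For each, choose open sets $W_0,\dots,W_{d_i}$ compactly contained in $\prod_{j\ne i}U_j$ such that, for all $a$ in the closure of the small set, $\sigma^a(W_l)\ge c$ and any partners chosen one from each $\overline{W_l}$ have normals in general position. Along a subsequence, one small set contains a fixed positive measure of points with $\Delta_i\geq\beta$. Apply Markov's inequality first in $a$ and then in each fibre. We obtain points $a$ with $\Delta_i(a)\geq\beta$, and partners in $W_0,\dots,W_{d_i}$, that form $d_i+1$ good sequences. They share one limit measure $\nu_i$, and their limiting normals $n_0,\dots,n_{d_i}$ are in general position.

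Consider the $l$-th sequence. Take two points of $\operatorname{supp}\nu_i$ with $|\xi|,|\xi'|<2$ and $n_l\cdot\xi<n_l\cdot\xi'$. By the choice of $M$, there are support points of the other arguments for which $-\sum_{j\ne i}\ell_j\cdot\xi_j$ lies strictly between these two numbers. For all such points, (3) gives

$$n_l\cdot\zeta\le-\sum_{j\ne i}\ell_j\cdot\zeta_j\le n_l\cdot\zeta'. \tag{4}$$

Hence there is a non-decreasing function $f_l$ on $(-2|n_l|,2|n_l|)$ with $n_l\cdot\zeta=f_l(n_l\cdot\xi)$ almost everywhere on $|\xi|<2$. We claim that every $f_l$ is affine.

If $k\ge3$, then (4) also gives

$$f_l\Big(-\sum_{j\ne i}\ell_j\cdot\xi_j\Big)=-\sum_{j\ne i}\ell_j\cdot\zeta_j$$

whenever the argument of $f_l$ is a continuity point in its domain. Average each $\zeta_j$ given $\xi_j$. The right side becomes a sum of integrable functions of one argument each. A mixed distributional derivative in two different arguments gives $f_l''=0$.

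If $k=2$, then $d_i\ge2$ and $n_0=\sum_{l\ge1}\alpha_ln_l$ with all $\alpha_l\neq0$. In the coordinates $t_l=n_l\cdot\xi$,

$$f_0\Big(\sum_{l\geq1}\alpha_lt_l\Big)=\sum_{l\geq1}\alpha_lf_l(t_l)$$

almost everywhere on $|\xi|<2$. Applying $\partial_{t_1}\partial_{t_2}$ gives $f_0''=0$. Applying $\partial_{t_l}^2$ then gives $f_l''=0$.

The normals span $\mathbb R^{d_i}$, so under $\nu_i$ the variable $\omega$ is an affine function of $\xi$ on $|\xi|<2$. It follows that $\Delta_i(a)\to0$, a contradiction.

**Step 4: $L\bar u\to0$ in $L^1(\sigma)$.** Again, convergence in measure suffices. If it fails, then Markov's inequality, Step 3 and the bounded marginals of $\sigma$ give a good sequence with $|L\bar u(p)|\ge\beta>0$ and all $\Delta_j(p_j)\to0$. In the limit, $\omega_j=\bar u_j+A_j\xi_j$ on $|\xi_j|<1$. Let $\xi\to0$ in (3) from either side of the hyperplane $\sum_j\ell_j\cdot\xi_j=0$. This gives $\sum_j\ell_j\cdot\bar u_j=0$, a contradiction.

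**Step 5: conclusion.** By Lemma C.3 and Step 4, a subsequence of $\bar u$ converges in $L^1$ to some $v\in V$. The fields $v_i$ are Lipschitz, and Step 1 makes the boundary layers negligible. Fubini's theorem therefore gives

$$\langle\bar u,v\rangle=\langle\Pi u,v\rangle/\delta+o(1)\to0.$$

So $v=0$. For fixed $\eta\in(0,1)$, let $B_{i,\eta}$ be the ball of radius $\eta$ in $\mathbb R^{d_i}$. Using Fubini's theorem and Step 1 once more,

$$1-o(1)=\sum_i\int\frac{1}{|B_{i,\eta}|}\int_{|\xi|<\eta}|\omega|\,d\nu_{i,a}\,da\le\sum_i\Big(\|\bar u_i\|_1+\eta\|A_i\|_1+\frac{\|\Delta_i\|_1}{|B_{i,\eta}|}\Big),$$

where $a$ ranges over interior points. In the limit, $1\le C\eta$ with $C$ independent of $\eta$. This is false for small $\eta$. ∎

### C.4 Removing the exact shortcut

Assume that all $|u_i|\le r\leq r_0$. On $V$, define $\Phi(v)=\Pi(e^{-v}(\hat s)-s)$. Then $\Phi(0)=\Pi u=O(r)$, and smoothness of the fields in $V$ gives

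$$D\Phi(v)=-\mathrm{Id}+O(r+\|v\|).$$

For small $r_0$, the map $v\mapsto v+\Phi(v)$ is a contraction of the closed ball of radius $2\|\Pi u\|$. Its fixed point satisfies $\Phi(v)=0$ and $\|v\|\le Cr$.

The pairs $(s_i,e^{-v_i}(\hat s_i))$ have displacement $O(r)$. By part 1, they have the same mismatches as the original pairs. Lemma C.4 gives

$$\sum_i\int|e^{-v_i}(\hat s_i)-s_i|\,d\pi_i\le C\varepsilon.$$

The maps $e^{v_i}$ are uniformly Lipschitz, which proves part 2. ∎

## D Proof of Theorem 4.2

All constants depend only on the query, $K$, $\Lambda$ and $\gamma$. We may assume that $K$ is non-empty, so $k\geq2$. Since $Z$ is bounded, we may also assume that $\varepsilon$ is below any fixed constant.

**Lemma D.1.** *Fix some arguments of $h$, possibly none, at values $y$. Let the others, $w$, be independent with law $\mu$, and let $w'$ be any tuple of concept values coupled to $w$. Then, uniformly in $y$,*

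$$\mathbb P\big(h(y,w)\ne h(y,w')\big)\le C\,(\mathbb E|w-w'|)^{1/2}.$$

*Proof.* Substitute $y$ into the polynomials defining $h$ and $Z$, and discard those that vanish identically. If the label changes, the segment from $w$ to $w'$ meets the zero set of a remaining polynomial. Within a fixed ball, the $t$-neighbourhood of the zero set of a non-zero polynomial of bounded degree has volume at most $Ct$ (Wongkew, 1993). The probability is thus at most $Ct+\mathbb E|w-w'|/t$. Optimise over $t$. ∎

**Charts.** For each $z\in K$, choose finitely many wall points whose features expose $z$. For each such wall point $p$, take $U_i$ and $V$ from Theorem 4.1. Take neighbourhoods $O_i$ of the $p_i$ that, in local coordinates, are products of $U_i$ with a ball. For $d_i=0$, let $O_i$ be a ball. We keep their closures inside the domain of the reduced form.

Choose a closed ball $B$ centred at $z$ such that the concentric ball $3B$ lies in the relevant $O_i$ and the exposing features are jointly bi-Lipschitz on it. Finitely many such balls $B$ cover $K$, and we retain only their wall points. Let $K'\subset Z$ be the union of the closures of all the $O_i$. Extend each feature from a neighbourhood of $\overline{O_i}$ to a bounded Lipschitz map on $\mathbb R^d$.

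Each $V$ is finite-dimensional, so evaluation at finitely many points of the $U_i$ is injective on it. It remains uniformly injective when these points move slightly. Also,

$$e^{v_i}(s)-e^{v_i'}(s)=(v_i-v_i')(s)+O\big((\|v\|+\|v'\|)\|v-v'\|\big).$$

Hence there are finitely many closed balls $Q_l\subset O_{i_l}$ and a radius $\varrho>0$ such that

$$\|v-v'\|\le C\sum_l\big|e^{v_{i_l}}(\varphi_{i_l}(y_l))-e^{v'_{i_l}}(\varphi_{i_l}(y_l))\big| \tag{5}$$

for all $y_l\in Q_l$ and $\|v\|,\|v'\|\le\varrho$.

Choose $r>0$ so that $2r$ is below the radius of every $B$ and the reduced forms are valid on the $r$-neighbourhoods of the $O_i$. We also require that Theorem 4.1 applies to concept displacements of size $r$ and returns $\|v\|\le\varrho$. By separation, there is $\rho_0>0$ with $\Lambda^{1-k}\rho(z,y)\ge\rho_0$ whenever $z\in K'$ and $|z-y|\ge r$. Choose $c_0>0$ so that the bound of Lemma D.1 is at most $\rho_0/(2k)$ when each argument moves by at most $c_0$ in mean.

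**The data.** Let $\mu_N$ be the empirical law of the true concepts. Partitioning into cubes of side $t$ bounds its expected 1-Wasserstein distance to $\mu$ by $C(t+(t^dN)^{-1/2})$, and hence by $CN^{-1/(d+2)}$. The expected fraction of the $N^k$ tuples on which $\hat h$ errs is at most $\varepsilon+k^2/N$. So with probability at least $1-\gamma/4$, the Wasserstein distance is at most $\varepsilon^2$ and this fraction is at most $\varepsilon'=C\varepsilon$.

Fix such a data set. From now on, $x$ is uniform over the data and $z=z(x)$. We couple it to a variable $z'\sim\mu$ with $\mathbb E|z-z'|\le\varepsilon^2$, which is used only in the analysis. Tuples consist of independent copies of $(x,z,z')$.

**Step 1: coarse positions.** Annotate $n_0$ random $(k-1)$-tuples $W_1,\dots,W_{n_0}$. For each object $x$, choose $y(x)\in Z$ with

$$h_i(y(x),z(W_l))=\hat h_i(x,W_l)\qquad\text{for all }i,l.$$

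If there is no solution, choose $y(x)$ arbitrarily.

Fix $\eta>0$ and a compact $K_0\subset Z$ with $\mu_N(K_0)\geq1-\eta$ for all small $\varepsilon$. The density bound and the coupling allow $K_0$ to be chosen independently of the data. By separation and Lemma D.1, there is $\beta>0$ such that, for $z\in K_0$ and $|y-z|\ge\eta$, the set

$$\{w:h_i(y,w)\ne h_i(z,w)\text{ for some }i\}$$

has $\mu_N^{k-1}$-measure at least $\beta$. These sets belong to one semialgebraic family, so they have bounded VC dimension. By the ε-net theorem (Haussler and Welzl, 1987), a constant number $n_0$ of samples hits all of them with probability at least $1-\gamma/8$.

The expected fraction of objects $x$ for which some answer $\hat h_i(x,W_l)$ is wrong is at most $kn_0\varepsilon'$. For small $\varepsilon$, this fraction is at most $\eta$ with probability at least $1-\gamma/8$. Every other object with $z(x)\in K_0$ has $|y(x)-z(x)|<\eta$. Taking $\eta$ small gives $\mathbb E|y(x)-z|\le c_0/3$.

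**Step 2: fitting the answers.** Choose values $f(x)\in Z$ for the $N$ objects such that $\mathbb E|f(x)-y(x)|\le c_0/3$ and $h\circ f$ disagrees with $\hat h$ on at most an $\varepsilon'$ fraction of tuples. The true concepts show that such values exist. By Lemma D.1, for small $\varepsilon$,

$$\mathbb E|f(x)-z'|\le c_0,\qquad\mathbb P\big(h(f(x_1),\dots,f(x_k))\ne h(z_1',\dots,z_k')\big)\le C\varepsilon. \tag{6}$$

Condition on one object with $z'\in K'$ and $|f(x)-z'|>r$, and place it in each argument in turn. By the choice of $\rho_0$ and $c_0$, the $k$ conditional probabilities of the disagreement in (6) sum to at least $\rho_0/2$. Therefore

$$\mathbb P\big(z'\in K',\ |f(x)-z'|>r\big)\le C\varepsilon. \tag{7}$$

Fix a retained wall point and condition on $z_i'\in O_i$ for all $i$. Put $s_i=\varphi_i(z_i')$. Put $\hat s_i=\varphi_i(f(x_i))$ if $|f(x_i)-z_i'|\le r$, and $\hat s_i=s_i$ otherwise. By (6) and (7), a mismatch has probability at most $C\varepsilon$. Each $s_i$ has a density on $U_i$ that is bounded above and below, so reweighting to the uniform law costs a constant factor.

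Theorem 4.1 now provides $v^*\in V$ with $\|v^*\|\le\varrho$. Undo the truncation using (7), and replace $z'$ by $z$ using the coupling. For every compact $Q\subset O_i$, we obtain

$$\mathbb E\Big[\big|\varphi_i(f(x))-e^{v_i^*}(\varphi_i(z))\big|\;\mathbb 1(z\in Q)\Big]\le C_Q\,\varepsilon. \tag{8}$$

**Step 3: calibration.** Annotate a second random batch, drawn after $f$ has been fixed. Every $Q_l$ has $\mu_N$-measure bounded below. A constant batch size therefore hits all of them with probability at least $1-\gamma/4$. For each retained wall point, let $\hat v$ minimise

$$\sum_l\ \sum_{x\text{ in the batch},\ z(x)\in Q_l}\big|\varphi_{i_l}(f(x))-e^{v_{i_l}}(\varphi_{i_l}(z(x)))\big|$$

over $\|v\|\le\varrho$. By (8) and Markov's inequality, with probability at least $1-\gamma/4$ all these sums are at most $C\varepsilon$ at $v^*$, and hence at $\hat v$. The triangle inequality and (5) give $\|\hat v-v^*\|\le C\varepsilon$. So (8) also holds for $\hat v$.

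Finally, consider any object $x$. If $f(x)$ lies in none of the balls $2B$, output $f(x)$. Otherwise take the first such ball and output a point $y\in3B$ that minimises

$$\sum\big|\varphi_i(f(x))-e^{\hat v_i}(\varphi_i(y))\big|,$$

where the sum runs over the exposing features of that ball.

Suppose that $z(x)\in K$ and $|f(x)-z(x)|\le2r$. Then such a ball exists and $z(x)\in3B$. The maps $e^{\hat v_i}\circ\varphi_i$ are jointly bi-Lipschitz on $3B$, so the error of the output is at most a constant times this sum at $y=z(x)$. By (8), these objects contribute at most $C\varepsilon$ to (1). By (7) and the coupling, the remaining objects with $z(x)\in K$ form a fraction at most $C\varepsilon$, and their errors are bounded. The failure probabilities add up to at most $\gamma$. ∎

## E Proof of Proposition 4.4

Both parts hide independent fair bits in the concept map. The objects and $\hat h$ do not depend on the bits, and each annotation involves at most one of them. Given everything the procedure has seen, flipping all untouched bits yields an equally likely concept map. If the two maps are at distance at least $t$ in the sense of (1), the procedure has error at least $t/2$ with conditional probability at least $1/2$. Averaging over the bits then gives a fixed instance.

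For part 1, let $x$ be uniform on $(0,1)$, and split this interval into $4m$ equal cells. On each cell, a bit chooses between two piecewise linear bijections of the cell. Their slopes on its two halves are $(1/2,3/2)$ and $(3/2,1/2)$. Let $z(x)$ be the resulting increasing map. The density of $z(x)$ lies in $[2/3,2]$, and $\hat h=\mathbb 1(x_1<x_2)$ is exact.

At least $m$ of the $2m$ cells in $K$ are untouched. On each, the two options are at $L^1$ distance $1/(64m^2)$. As $N\to\infty$, with probability tending to one, every cell contributes at least half of this amount on the data. We can thus take $t=1/(128m)$.

For part 2, let $\tau$ exchange two disjoint congruent cubes in $K$ by translation and fix all other points. An object consists of a uniform point $z_0\in Z$ and an independent type. The type is $0$ with probability $1-\varepsilon/k$, and otherwise uniform on $\{1,\dots,2m\}$. Type $0$ has concept $z_0$. For each other type, a bit decides whether the concept is $z_0$ or $\tau(z_0)$.

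The concept law is uniform, and evaluating $h$ at the points $z_0$ has label error at most $\varepsilon$. At least half of the non-zero types are untouched. So as $N\to\infty$, with probability tending to one, flipping their bits moves the concept map by at least a fixed multiple of $\varepsilon$. ∎
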